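\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\bj{\mathbf{j}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Where a thermistor with vanishing conductivity reaches its critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A steady state thermistor with convective cooling is studied in a bounded Lipschitz domain of dimension at least three. The conductivity is Lipschitz and vanishes from a finite critical temperature on, and the temperature data are subcritical. The applied voltage is bounded and measurable, and is H\"older of order greater than $1/2$ near the possibly empty part of the boundary where the temperature is prescribed. Weak solutions and optimal cooling coefficients are shown to exist. Unless the whole body is at the critical temperature, the set where that temperature is reached lies on the boundary and is given by a Wiener test involving only the domain and the voltage. It does not depend on the conductivity, on the bounded cooling coefficient, or on the nonzero amplitude of the voltage. The voltages for which the temperature stays uniformly subcritical are also characterized. They include all H\"older voltages of order greater than $1/2$, whereas an arbitrarily small voltage of order $1/2$ can make a whole face of a cube critical.
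\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{THE CRITICAL SET OF A THERMISTOR}{THE CRITICAL SET OF A THERMISTOR}

\section{Introduction}\label{intro}

A thermistor whose conductivity dies out at a critical temperature protects itself: as it gets hotter it passes less current and generates less heat. One may ask whether such a device ever arrives at the critical temperature, at which points it does so, and whether better cooling can prevent it. We answer these questions for the steady state system
\begin{equation}\label{state}
\begin{aligned}
\nabla\cdot(\sigma(u)\nabla\varphi)&=0 &&\text{in }\Omega,\\
\Delta u+\sigma(u)|\nabla\varphi|^2&=0 &&\text{in }\Omega,\\
\partial u/\partial n+\beta(u-u_1)&=0 &&\text{on }\Gamma_R,\\
u&=u_0 &&\text{on }\Gamma_D,\\
\varphi&=\varphi_0 &&\text{on }\partial\Omega,
\end{aligned}
\end{equation}
for the temperature $u$ and the potential $\varphi$. The cooling coefficient $\beta$ is the control. It ranges over $U_{\cal M}:=\{\beta\in L^\infty(\Gamma_R):0\le\beta\le{\cal M}\}$, where ${\cal M}<\infty$. We work under the following conditions.
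\begin{enumerate}
\item $\Omega\subset\R^d$, $d\ge3$, is a bounded connected Lipschitz domain. The set $\Gamma_D\subset\partial\Omega$ is closed, and is either empty or of positive surface measure. We put $\Gamma_R=\partial\Omega\setminus\Gamma_D$.
\item $\sigma$ is Lipschitz on $[0,\infty)$, positive on $[0,u_*)$ and zero on $[u_*,\infty)$. The critical temperature $u_*$ is positive and finite.
\item $\varphi_0\in L^\infty(\partial\Omega)$, and $\varphi_0$ is H\"older continuous of some order $\alpha>1/2$ in a neighborhood of $\Gamma_D$.
\item $u_0\in H^1(\Omega)$, $u_1\in L^\infty(\Gamma_R)$, and $0\le u_0,u_1\le u_*-\kappa_0$ for some $\kappa_0>0$.
\end{enumerate}
Neither smallness of $\varphi_0$ nor monotonicity of $\sigma$ is required.

When the temperature is prescribed on the whole boundary, the substitution of Diesselhorst \cite{Die} and the maximum principle bound $F(u):=\int_0^u dt/\sigma(t)$ in terms of $u_0$ and the oscillation of $\varphi_0$; see \cite{Cim1}. The smoothness of the voltage does not enter that bound. Chen and Friedman \cite{CF} constructed weak solutions for vanishing conductivity and analyzed the set $\{\sigma(u)=0\}$ under special Dirichlet and Neumann conditions. Xu \cite{Xu} treated vanishing conductivity by means of capacity solutions. For the Robin condition we refer to \cite{HRS,Cim2} on existence and to \cite{HLP} on optimal control.

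The work closest to ours is that of Chen \cite{Che} and of Hrynkiv and Koshkin \cite{HK}. Chen obtained $L^\infty$ estimates under Robin conditions from the substitution $F(u)+(\varphi-\varphi_0)^2$. Using it, Hrynkiv and Koshkin constructed a solution of \eqref{state} with $\sup u<u_*$, an optimal control, and an optimality system. They assume that $\sigma$ is monotone and $C^1$, that $\varphi_0$ is small in $C^1$, and that $\Gamma_D\ne\emptyset$. They also point out three limits of the method. The substitution is undefined at $u_*$, so other weak solutions that reach $u_*$ are not excluded, even for small data. The estimate relies on the Dirichlet part of the boundary. Discontinuous data seem to call for an extension of capacity solutions to the Robin problem.

We give such an extension and show that the critical temperature can indeed be reached. For every solution other than $u\equiv u_*$ it is reached on one and the same subset $Z$ of the boundary. This set is found from a Wiener test for $|\nabla h|^2$, where $h$ is the harmonic extension of $\varphi_0$ (Theorem \ref{thmZ}). No admissible control and no change of material within condition 2 can move or remove it. Further, such a solution is bounded away from $u_*$ if and only if the Newtonian potential of $|\nabla h|^2$ is bounded (Theorem \ref{thmK}). On the H\"older scale the threshold is the exponent $1/2$. In particular, the additional weak solutions contemplated in \cite{HK} do not exist, and for smooth voltages any $\beta\not\equiv0$ keeps the temperature subcritical without a Dirichlet part.

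Two observations drive the proofs. First, Chen's substitution can be read as the flow of the vector field $\sigma$, and in this form it makes sense at $u_*$. Second, if $\varphi_0$ is extended harmonically, then a function of the transformed temperature is a supersolution of a linear Schr\"odinger equation with potential $C|\nabla h|^2$. For linear equations, Wiener tests of the kind we use are due to Dal Maso and Mosco \cite{DM}, and zero sets common to all solutions were studied by Orsina and Ponce \cite{OP}. We borrow those ideas, but give direct proofs in our setting.

We keep the objective functional of \cite{HLP,HK}. Since we do not claim uniqueness of the state, the optimal control problem is posed as
\begin{equation}\label{OC}
\text{minimize }\ \int_\Omega u+\int_{\Gamma_R}\beta^2\ \text{ over }\beta\in U_{\cal M}\text{ and weak solutions }(u,\varphi)\text{ of \eqref{state}}.
\end{equation}
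Below, unlabeled integrals are over $\Omega$, and $\delta$ is the distance to $\partial\Omega$. We write $\Omega_r(x)=\Omega\cap B_r(x)$, and $(f)_{x,r}$ for the mean of $f$ over this set. Finally,
\[
G_x(y)=|x-y|^{2-d},\qquad G_{x,r}(y)=(|x-y|^2+r^2)^{(2-d)/2},\qquad r_n=2^{-n}.
\]

\section{Weak solutions and their critical set}\label{weak}

Let $h$ be the integral of $\varphi_0$ against harmonic measure, which is well defined by \cite{Dah}. Let $I=[\essinf\varphi_0,\esssup\varphi_0]$, and let $\omega$ be the length of $I$. Put
\[
V_D=\{\zeta\in H^1(\Omega):\zeta=0\text{ on }\Gamma_D\},\qquad
X=\{\zeta\in H^1(\Omega)\cap L^\infty(\Omega):\zeta\nabla h\in L^2(\Omega)\}.
\]
The space $X$ is stable under multiplication by bounded $H^1$ functions. Since $|\nabla h|\le C\omega/\delta$, Hardy's inequality gives $\|\xi\nabla h\|_2\le C\|\nabla\xi\|_2$ for $\xi\in H^1_0(\Omega)$. Hence $\Delta h=0$ and the density of $C_c^\infty(\Omega)$ imply
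\begin{equation}\label{harm}
\int\eta\nabla h\cdot\nabla\xi+\int\xi\nabla h\cdot\nabla\eta=0\qquad\forall\,\eta\in X,\ \xi\in H_0^1(\Omega).
\end{equation}
Throughout we abbreviate
\[
\rho=u_*-u,\qquad s=\sigma(u),\qquad z=\varphi-h.
\]

\begin{definition}\label{def}
Let $u\in u_0+V_D$ with $0\le u\le u_*$, and let $\varphi:\Omega\to I$ be measurable. The pair $(u,\varphi)$ is a weak solution if $s\in X$, $sz\in H^1_0(\Omega)$, and the current $\bj:=\nabla(sz)-z\nabla s+s\nabla h$ satisfies
\begin{align}
\int\bj\cdot\nabla\xi&=0&&\forall\,\xi\in H_0^1(\Omega),\label{w1}\\
\int\nabla u\cdot\nabla\zeta+\int_{\Gamma_R}\beta(u-u_1)\zeta&=R(\zeta)&&\forall\,\zeta\in X\cap V_D,\label{w2}
\end{align}
where $R(\zeta):=\int\bj\cdot(\zeta\nabla h-z\nabla\zeta)$.
\end{definition}

As with capacity solutions \cite{Xu}, the potential has to take its boundary values only where the material conducts. Equation \eqref{w2} is the usual weak form, and the condition $\zeta\in X$ is there to make $R(\zeta)$ meaningful. If $h\in H^1(\Omega)$, then $X$ contains all bounded $H^1$ functions.

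For $t>0$ the function $z^{(t)}=sz/\max(s,t)$ belongs to $H^1_0(\Omega)$, equals $z$ on $\{s\ge t\}$, and satisfies
\begin{equation}\label{zt}
|z^{(t)}|\le\omega,\qquad s|\nabla z^{(t)}|\le|\nabla(sz)|+\omega|\nabla s|.
\end{equation}
We define $\nabla z=\nabla z^{(t)}$ on $\{s>t\}$, $\nabla z=0$ on $\{s=0\}$, and $\nabla\varphi=\nabla z+\nabla h$. The gradient of a Sobolev function vanishes a.e.\ on its level sets, so $\bj=s\nabla\varphi$ a.e.\ in $\Omega$.

\medskip\noindent{\bf Remark 1.} The definition covers the weak solutions $(u,\varphi)\in H^1\times H^1$ of \cite{HK}. Indeed, testing the first equation with $(\varphi-\max I)_+$ and $(\min I-\varphi)_+$ shows that $s\nabla\varphi=0$ a.e.\ where $\varphi\notin I$. So $\varphi$ may be truncated to $I$ without affecting either equation. For bounded $\zeta$ the right side of the heat equation then equals $\int s|\nabla\varphi|^2\zeta$, whichever bounded $H^1$ extension of $\varphi_0$ is used. The choice $\zeta=\min((u-u_*)_+,1)$ gives $u\le u_*$.
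\medskip

\begin{theorem}\label{thmE}
Under conditions 1--4, system \eqref{state} has a weak solution for each $\beta\in U_{\cal M}$. Every weak solution has finite power $\int s|\nabla\varphi|^2$, and problem \eqref{OC} has a minimizer.
\end{theorem}

We call $x\in\overline\Omega$ a {\it critical point} of a solution if $\esssup_{\Omega_r(x)}\rho\to0$ as $r\to0$. For $x\in\partial\Omega$ let
\[
\gamma(x,r)=r^{2-d}\inf_{\eta\in H^1(\Omega),\ 0\le\eta\le1}\ \int_{\Omega_r(x)}\Big(|\nabla\eta|^2+\frac{(1-\eta)^2}{r^2}+\eta^2|\nabla h|^2\Big),
\]
and define
\[
Z=\Big\{x\in\partial\Omega:\sum_{n\ge0}\gamma(x,r_n)=\infty\Big\},\qquad
K=\sup_{x\in\overline\Omega}\int G_x|\nabla h|^2 .
\]
Both depend only on $\Omega$ and $\varphi_0$, and $Z$ is unchanged when $\varphi_0$ is multiplied by a nonzero constant. The next two theorems are our main results. They are proved in Section \ref{criteria}.

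\begin{theorem}\label{thmZ}
Assume conditions 1--4. Let $\beta\in U_{\cal M}$, and let $(u,\varphi)$ be a weak solution with $u\not\equiv u_*$. Then $u$ is bounded away from $u_*$ on compact subsets of $\Omega$, and the set of critical points is exactly $Z$.
\end{theorem}

\begin{theorem}\label{thmK}
In the setting of Theorem \ref{thmZ}, $\esssup u<u_*$ if and only if $K<\infty$. Suppose that $K<\infty$ and $\Gamma_D\neq\emptyset$. Let $0<\kappa\le\kappa_0$, and let $\mu$ be the Lipschitz constant of $\sigma$ on $[u_*-\kappa,u_*]$. Then
\begin{equation}\label{gap}
u_*-u\ge\kappa\,e^{-C(1+\mu K)}\quad\text{a.e.\ in }\Omega,
\end{equation}
where $C$ depends only on $\Omega$, $\Gamma_D$ and an upper bound for $\mu\omega^2$.
\end{theorem}

The excluded state $u\equiv u_*$ can occur only when $\Gamma_D=\emptyset$. If $h\in H^1(\Omega)$, it also forces $\beta\equiv0$, as one sees by taking $\zeta=1$ in \eqref{w2}.

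\subsection{Linear estimates}

For $f\ge0$ and $L\ge1$, summing a geometric series gives
\begin{equation}\label{dyadic}
\sum_{n\ge0}r_n^{2-d}\int_{\Omega_{Lr_n}(x)}f\le C_L\int G_xf .
\end{equation}
The choice $\eta=0$ shows that $\gamma$ is bounded. The choice $\eta=1$ then shows that
\begin{equation}\label{notZ}
x\notin Z\quad\text{whenever }G_x|\nabla h|^2\text{ is integrable near }x.
\end{equation}

Let $A$ be a measurable function with $\Lambda^{-1}\le A\le\Lambda$. We use the following known result, which rests on volume doubling and the Poincar\'e inequality in a Lipschitz domain \cite{Stu,GS}. The heat kernel of the form $\int A|\nabla\xi|^2$ on $H^1(\Omega)$ is bounded above and below by expressions
\[
C\min(t,1)^{-d/2}e^{-c|x-y|^2/t},
\]
with positive constants depending only on $\Omega$ and $\Lambda$.

\begin{lemma}\label{lemN}
For $x\in\overline\Omega$ and $0<r\le1$, let $N=N_{x,r}\in H^1(\Omega)$ solve
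\begin{equation}\label{Neq}
\int A\nabla N\cdot\nabla\xi+\int N\xi=(\xi)_{x,r}\qquad\forall\,\xi\in H^1(\Omega).
\end{equation}
Then $cG_{x,r}\le N\le CG_{x,r}$ and $\|\nabla N\|_1\le C$. Moreover, for bounded $\xi\in H^1(\Omega)$,
\begin{equation}\label{Ngrad}
\int\xi^2\frac{|\nabla N|^2}{N}\le C\int G_x\Big(|\nabla\xi|^2+\frac{\xi^2}{|x-y|^2}\Big)dy .
\end{equation}
The constants depend only on $\Omega$ and $\Lambda$.
\end{lemma}

\begin{proof}
Integrating the heat kernel against $e^{-t}dt$ shows that the resolvent kernel is comparable to $|y-y'|^{2-d}$. Averaging over $y'\in\Omega_r(x)$ gives the pointwise bounds. Next put $\psi=\xi G_{x,r}^{1/2}$ and test \eqref{Neq} with $\psi^2/N\ge0$. The Cauchy inequality yields
\[
\int\psi^2|\nabla N|^2/N^2\le C\int(|\nabla\psi|^2+\psi^2),
\]
which implies \eqref{Ngrad}. With $\xi=|x-y|^{1/2}$ we get $\int|x-y||\nabla N|^2/N\le C$. Since also $\int N/|x-y|\le C$, the bound on $\|\nabla N\|_1$ follows.
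\end{proof}

\begin{lemma}\label{lemH}
Let $\eta\in X$ and $b\in L^\infty(\Omega)$ be such that $Y:=\eta b\in H^1_0(\Omega)$. Put $E=\nabla Y+\eta\nabla h$. Then for all $x\in\partial\Omega$,
\[
\int G_x\eta^2|\nabla h|^2\le C(\Omega)\int G_x\big(|E|^2+b^2|\nabla\eta|^2\big).
\]
\end{lemma}

\begin{proof}
Let $G=G_{x,r}$ with $r\le1$. Apply \eqref{harm} with $\xi=GY$ and substitute $\eta\nabla h=E-\nabla Y$:
\[
\int G|\nabla Y|^2+\int Y\nabla Y\cdot\nabla G=\int GE\cdot\nabla Y+\int YE\cdot\nabla G+\int Gb\nabla\eta\cdot(E-\nabla Y).
\]
The second term equals $-\frac12\int Y^2\Delta G\ge0$. Extended by zero, $Y$ vanishes on a fixed fraction of each small dyadic annulus about $x$. The Poincar\'e inequality on these annuli, and in $H_0^1(\Omega)$ for the remaining region, gives
\[
\int Y^2|\nabla G|^2/G\le C\int GY^2|x-y|^{-2}\le C\int G|\nabla Y|^2 .
\]
By the Cauchy inequality, $\int G|\nabla Y|^2\le C\int G(|E|^2+b^2|\nabla\eta|^2)$. Use $\eta\nabla h=E-\nabla Y$ once more and let $r\to0$.
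\end{proof}

\begin{corollary}\label{corH}
Let $U\subset\R^d$ be open, and let $\varphi_0$ be H\"older of order $\alpha\in(1/2,1]$ on $U\cap\partial\Omega$. Then $\sup_{x\in\partial\Omega}\int G_x\theta^2|\nabla h|^2<\infty$ for every $\theta\in C_c^\infty(U)$.
\end{corollary}

\begin{proof}
The Whitney extension \cite[Ch.~VI]{Ste} provides $g\in C(\overline\Omega)\cap C^\infty(\Omega)$ with $|\nabla g|\le C\delta^{\alpha-1}$ and $g=\varphi_0$ on $\partial\Omega$ near the support of $\theta$. As $\alpha>1/2$, we have $\int_{\Omega_r(x)}|\nabla g|^2\le Cr^{d-2+2\alpha}$ for $x\in\partial\Omega$. Hence $\int G_x|\nabla g|^2\le C$.

Boundary points of a Lipschitz domain are regular, so the functions $\theta^2(\pm(h-g)-\eps)_+$ have compact support in $\Omega$. Testing $\Delta h=0$ with them bounds $\theta(\pm(h-g)-\eps)_+$ in $H_0^1(\Omega)$, uniformly in $\eps>0$. Thus $\theta(g-h)\in H^1_0(\Omega)$ and $\theta\in X$. Apply Lemma \ref{lemH} with $\eta=\theta$, $b=g-h$ and $E=\theta\nabla g+b\nabla\theta$.
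\end{proof}

By condition 3 we can fix a smooth $\theta$ with $0\le\theta\le1$, equal to $1$ near $\Gamma_D$, such that
\begin{equation}\label{theta}
\theta\in X,\qquad \sup_{x\in\partial\Omega}\int G_x\theta^2|\nabla h|^2<\infty .
\end{equation}
If $\Gamma_D=\emptyset$ we take $\theta=0$. We also note that
\begin{equation}\label{Kbdry}
K\le C\omega^2+3^{d-2}\sup_{x\in\partial\Omega}\int G_x|\nabla h|^2 .
\end{equation}
Indeed, let $x\in\Omega$ and let $\bar x$ be a nearest boundary point. On $B_{\delta(x)/2}(x)$ we have $|\nabla h|\le C\omega/\delta(x)$, and outside this ball $G_x\le3^{d-2}G_{\bar x}$.

\section{A priori estimates}\label{apriori}

In this section $(u,\varphi)$ is any weak solution and $P=\int s|\nabla\varphi|^2$. Constants depend on the data and on ${\cal M}$, but not on $\beta$ or on the solution.

\begin{lemma}\label{lemP}
We have $\|u\|_{H^1}+P\le C$, and
\begin{equation}\label{joule}
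R(\zeta)=\int s|\nabla\varphi|^2\zeta\qquad\forall\,\zeta\in X .
\end{equation}
Moreover, for every bounded nonnegative $\zeta\in V_D$,
\begin{equation}\label{sub}
\int\nabla\rho\cdot\nabla\zeta+\int s|\nabla\varphi|^2\zeta\le{\cal M}u_*\int_{\Gamma_R}\zeta .
\end{equation}
\end{lemma}

\begin{proof}
For $0<2\eps<\kappa_0$ let $\chi=\min((\rho/\eps-1)_+,1)$. The function $s$ has a positive lower bound on $\{\rho\ge\eps\}$. So $\chi\in X$, and $\chi z=\chi z^{(t)}\in H_0^1(\Omega)$ for small $t$. For bounded $\zeta\in H^1(\Omega)$, equation \eqref{w1} with $\xi=\chi\zeta z$ gives
\begin{equation}\label{cut}
R(\chi\zeta)=\int s|\nabla\varphi|^2\chi\zeta .
\end{equation}
Note that $\nabla u\cdot\nabla\chi=-\eps|\nabla\chi|^2$. If $\zeta$ is as in \eqref{sub}, testing \eqref{w2} with $\chi\zeta$ therefore gives
\[
\int\chi\nabla\rho\cdot\nabla\zeta+\int\big(s|\nabla\varphi|^2\chi+\eps|\nabla\chi|^2\big)\zeta=\int_{\Gamma_R}\beta(u-u_1)\chi\zeta .
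\]
As $\eps\to0$, $\chi$ increases to the indicator of $\{\rho>0\}$, and \eqref{sub} follows.

Next test \eqref{w2} with $\chi-\theta$ and use \eqref{cut} with $\zeta=1$:
\[
\int\big(s|\nabla\varphi|^2\chi+\eps|\nabla\chi|^2\big)=R(\theta)-\int\nabla u\cdot\nabla\theta+\int_{\Gamma_R}\beta(u-u_1)(\chi-\theta).
\]
The right side is at most $C(1+\|\nabla u\|_2+\|\bj\|_2)$. Thus $P$ is finite and $\eps\int|\nabla\chi|^2$ is bounded. Since $\|\bj\|_2^2\le CP$, we also get $P\le C(1+\|\nabla u\|_2)$. Condition 2 gives $s\le C\rho$, and so
\[
\int|\bj||\nabla\chi|\le C\Big(\int_{\{0<\rho<2\eps\}}s|\nabla\varphi|^2\Big)^{1/2}\Big(\eps\int|\nabla\chi|^2\Big)^{1/2}\to0 .
\]
Hence for $\zeta\in X$ we can pass to the limit in \eqref{cut}, which proves \eqref{joule}.

Finally, test \eqref{w2} with $\theta(u_*-u_0-\eps)-(\rho-\eps)_+\in X\cap V_D$, use \eqref{joule}, and let $\eps\to0$. We obtain $\|\nabla u\|_2^2\le C(1+P+\|\nabla u\|_2)$. Together with the bound on $P$ this proves the first claim.
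\end{proof}

\begin{lemma}\label{lemG}
Let $\tau=1-\theta$. For all $x\in\partial\Omega$,
\begin{equation}\label{green}
\int G_x\big(\tau^2|\nabla u|^2+s^2|\nabla h|^2\big)\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $N=N_{x,r}$ with $A=1$, and take $\zeta=\tau^2\rho N$ in \eqref{sub}. The right side is bounded because $\int_{\partial\Omega}G_x\le C$. With $q=\tau\rho$ we have
\[
\nabla\rho\cdot\nabla\zeta=N|\nabla q|^2-N\rho^2|\nabla\tau|^2+\tfrac12\nabla(q^2)\cdot\nabla N-\tau\rho^2\nabla\tau\cdot\nabla N .
\]
By \eqref{Neq}, $\int\nabla(q^2)\cdot\nabla N\ge-\int Nq^2\ge-C$. The second and fourth terms have bounded integrals by Lemma \ref{lemN}. Also $|\bj|^2\le C\rho s|\nabla\varphi|^2$. Letting $r\to0$, we get
\[
\int G_x\tau^2(|\nabla u|^2+|\bj|^2)\le C .
\]
Apply Lemma \ref{lemH} with $\eta=\tau s$, $b=z$ and $E=\tau\bj+z\nabla(\tau s)$. It gives $\int G_x\tau^2s^2|\nabla h|^2\le C$. Adding \eqref{theta} completes the proof.
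\end{proof}

\section{Existence of a weak solution and of an optimal control}\label{exist}

We approximate \eqref{state} by problems in which current flows only in a compact part of $\Omega$, while the Robin condition holds on all of $\Gamma_R$. The same limit passage then produces the optimal control.

{\it Proof of Theorem \ref{thmE}.} Finiteness of the power is part of Lemma \ref{lemP}. If $\Gamma_D=\emptyset$ and $\beta\equiv0$, then $(u_*,h)$ is a weak solution. In all other cases the form $\int|\nabla\zeta|^2+\int_{\Gamma_R}\beta\zeta^2$ is coercive on $V_D$.

{\it Approximation.} Extend $\sigma$ by $\sigma(0)$ to negative arguments. Choose open sets $O_n\Subset\Omega$ increasing to $\Omega$, and $\eps_n>0$ with $\eps_n(1+\sup_{O_n}|\nabla h|^2)\to0$. We seek $u_n\in u_0+V_D$ and $z_n\in H^1_0(O_n)$, extended by zero, and set
\[
s_n=\sigma(u_n)+\eps_n,\qquad \bj_n=1_{O_n}s_n\nabla(h+z_n),\qquad R_n(\zeta)=\int\bj_n\cdot(\zeta\nabla h-z_n\nabla\zeta).
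\]
We require \eqref{w1} for $\xi\in H^1_0(O_n)$, and \eqref{w2} for all $\zeta\in V_D$.

This uniformly elliptic problem is solved by the usual fixed point argument, cf.\ \cite{HRS}. Freeze the temperature in $s_n$ at a function in $L^2(\Omega)$, solve for $z_n$, and then solve for $u_n$. The maximum principle gives $h+z_n\in I$. The fields $\bj_n$ and $z_n\bj_n$ are bounded in $L^2$ and depend continuously on the frozen temperature. The resulting map is thus continuous on $L^2(\Omega)$ with range bounded in $H^1(\Omega)$, and Schauder's theorem applies.

For bounded $\zeta\in H^1(\Omega)$, testing with $z_n\zeta$ gives $R_n(\zeta)=\int\zeta|\bj_n|^2/s_n$. In particular $u_n\ge0$, by the maximum principle. Let $P_n=R_n(1)$. We test the heat equation with $(u_n-u_*)_+$, with $\min(u_n,u_*)-u_0$, and with $1-\theta$. Since $s_n=\eps_n$ where $u_n>u_*$, we find in turn
\begin{align*}
\|(u_n-u_*)_+\|_{H^1}^2&\le o(1)P_n,\\
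\|\nabla\min(u_n,u_*)\|_2^2&\le C(1+P_n+\|u_n\|_{H^1}),\\
P_n=R_n(1-\theta)+R_n(\theta)&\le C(1+\|u_n\|_{H^1}+P_n^{1/2}).
\end{align*}
Hence $\|u_n\|_{H^1}+P_n\le C$ and $(u_n-u_*)_+\to0$ in $H^1(\Omega)$.

{\it Passage to the limit.} The function $Y_n=s_nz_n\in H_0^1(O_n)$ satisfies
\begin{equation}\label{Yn}
\nabla Y_n=\bj_n-1_{O_n}s_n\nabla h+z_n\nabla s_n .
\end{equation}
Identity \eqref{harm} holds for $\eta=s_n$ and $\xi=Y_n$, because $Y_n$ has compact support. It gives
\[
\int_{O_n}s_n^2|\nabla h|^2=\int_{O_n} s_n\nabla h\cdot(\bj_n+2z_n\nabla s_n).
\]
So $1_{O_n}s_n\nabla h$ is bounded in $L^2$, and $Y_n$ is bounded in $H^1_0(\Omega)$. On a subsequence, $u_n\to u$, $s_n\to s=\sigma(u)$ and $Y_n\to Y$, weakly in $H^1$ and a.e., and $\bj_n\rightharpoonup\bj$ in $L^2$. We have $0\le u\le u_*$, and $s\in X$ by Fatou's lemma.

On $\{s>0\}$ we have $z_n\to z:=Y/s$ a.e. On $\{s=0\}$ we put $z=0$. There $Y=0$, and
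\[
\int_{\{s=0\}}|\bj_n|\le P_n^{1/2}\Big(\int_{\{s=0\}}s_n\Big)^{1/2}\to0 .
\]
Therefore $\bj=0$ on $\{s=0\}$, and $z_n\bj_n\rightharpoonup z\bj$ in $L^2(\Omega)$. The weak limit of \eqref{Yn} on $\{s>0\}$ is $\bj=\nabla(sz)-z\nabla s+s\nabla h$, and on $\{s=0\}$ both sides vanish a.e. Equation \eqref{w1} passes to the limit for $\xi\in C_c^\infty(\Omega)$, which suffices. Equation \eqref{w2} passes to the limit for $\zeta\in X\cap V_D$. Thus $(u,h+z)$ is a weak solution.

{\it Optimal control.} Take a minimizing sequence $(\beta_n,u_n,\varphi_n)$ with $\beta_n\to\beta\in U_{\cal M}$ weakly-$*$. Lemma \ref{lemP} bounds $\|u_n\|_{H^1}+P_n$. The preceding step applies with $O_n=\Omega$ and $\eps_n=0$; now \eqref{harm} is available because $s_n\in X$. The boundary term converges because the trace map into $L^2(\partial\Omega)$ is compact. So the limit is a weak solution for $\beta$. It is a minimizer by weak lower semicontinuity of $\int_{\Gamma_R}\beta^2$. \endproof

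\section{Derivation of the two criteria}\label{criteria}

Fix a weak solution and $0<\kappa\le\kappa_0$. Write $\hat\sigma(t)=\sigma(u_*-t)$, let $\mu$ be the Lipschitz constant of $\hat\sigma$ on $[0,\kappa]$, and put
\[
\Lambda=e^{\mu\omega^2},\qquad k=\kappa/\Lambda .
\]

\subsection{The substitution at the critical temperature}

Let $S_\lambda(t)$ be the flow defined by $\partial_\lambda S=-\hat\sigma(S)$ and $S_0(t)=t$. Then $S_\lambda(0)=0$, and for $t>0$ we have $F(u_*-S_\lambda(t))=F(u_*-t)+\lambda$. So $S$ is $C^1$ for $t>0$, with $\partial_tS=\hat\sigma(S)/\hat\sigma(t)$. If $0<t\le\kappa$, then $\log S$ and $\log\hat\sigma(S)$ are $\mu$-Lipschitz in $\lambda$. Hence
\begin{equation}\label{flow}
t/\Lambda\le S_\lambda(t)\le t,\qquad \Lambda^{-1}\le\partial_tS_\lambda(t)\le\Lambda\qquad(0<t\le\kappa,\ 0\le\lambda\le\omega^2).
\end{equation}
The same bounds hold for $0<t\le u_*$ with a larger constant, so $S$ is Lipschitz on $[0,\omega^2]\times[0,u_*]$. We define
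\[
w=S_{z^2}(\rho).
\]
Where $u<u_*$ this is Chen's substitution, $F(u_*-w)=F(u)+(\varphi-h)^2$. But $w$ is also defined where $u=u_*$.

By \eqref{zt} and \eqref{flow}, the functions obtained from $w$ by replacing $z$ with $z^{(t)}$ are bounded in $H^1(\Omega)$. They agree with $w$ on $\{s\ge t\}\cup\{s=0\}$. Therefore $w\in H^1(\Omega)$, and its gradient is given by the chain rule on $\{s>0\}$. Put $A=s/\hat\sigma(w)$ on $\{0<w<k\}$ and $A=1$ elsewhere. Then
\begin{gather}
\min(\rho,\kappa)/\Lambda\le w\le\rho,\qquad \Lambda^{-1}\le A\le\Lambda,\label{wrho}\\
A\nabla w=\nabla\rho-2zs\nabla z=\nabla\rho-2z\bj+2sz\nabla h\quad\text{a.e.\ on }\{w<k\}.\label{gradw}
\end{gather}
The bounds on $w$ also hold for traces. In particular $w<k$ implies $\rho<\kappa$, both in $\Omega$ and on $\partial\Omega$.

Let $\Phi(t)=\log(k/t)-1+t/k$ for $0<t<k$, and $\Phi(t)=0$ for $t\ge k$. Then $-\Phi'(t)=(1/t-1/k)_+$ and $\Phi''\ge(\Phi')^2$ a.e. For $\eps>0$ define the bounded $H^1$ functions
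\[
\ell_\eps=\Phi(w+\eps),\qquad f_\eps=\tfrac12\exp\big(\tfrac12(\Phi(\eps)-\ell_\eps)\big).
\]
Thus $f_\eps$ is a continuous nondecreasing function of $w$, equal to $1/2$ at $w=0$. At every point where $w>0$ we have $f_\eps\to\infty$ as $\eps\to0$.

\begin{lemma}\label{key}
For every nonnegative $\xi\in X$,
\begin{align}
\int A\nabla\ell_\eps\cdot\nabla\xi+\frac12\int A|\nabla\ell_\eps|^2\xi&\le2\mu\Lambda^4\int|\nabla h|^2\xi,\label{ell}\\
\int A\nabla f_\eps\cdot\nabla\xi+\mu\Lambda^4\int|\nabla h|^2f_\eps\xi&\ge0 .\label{super}
\end{align}
The integrals containing $h$ are allowed to be infinite.
\end{lemma}

\begin{proof}
Let $\zeta=-\Phi'(w+\eps)\xi\ge0$. Both $\zeta$ and $\nabla\zeta$ vanish a.e.\ on $\{w\ge k\}$. By \eqref{wrho} and condition 4, $\zeta\in X\cap V_D$, and $(u-u_1)\zeta\ge0$ on $\Gamma_R$. From \eqref{w2}, \eqref{joule} and \eqref{harm} we obtain
\begin{align*}
\int\nabla\rho\cdot\nabla\zeta&\ge-\int s|\nabla\varphi|^2\zeta,\\
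-2\int z\bj\cdot\nabla\zeta&=2\int s|\nabla\varphi|^2\zeta-2\int\zeta\bj\cdot\nabla h,\\
2\int sz\nabla h\cdot\nabla\zeta&=-2\int\zeta\nabla h\cdot(\bj-s\nabla h+z\nabla s).
\end{align*}
Add these, and use \eqref{gradw} and $\nabla\varphi=\nabla z+\nabla h$. We get $\int A\nabla w\cdot\nabla\zeta\ge\int Q\zeta$, where
\[
Q=s|\nabla z|^2-2s\nabla z\cdot\nabla h-s|\nabla h|^2-2z\nabla s\cdot\nabla h .
\]
On $\{w<k\}$ we have $|\nabla s|\le\mu|\nabla\rho|\le\mu(A|\nabla w|+2\omega s|\nabla z|)$. Completing the square in $|\nabla z|$ gives there
\[
Q\ge-\big(1+(1+2\mu\omega^2)^2\big)s|\nabla h|^2-2\mu\omega A|\nabla w||\nabla h| .
\]
On the same set $s\le\mu\rho\le\mu\Lambda w$, so that $s\zeta\le\mu\Lambda\xi$. Also $\zeta|\nabla w|=\xi|\nabla\ell_\eps|$, and
\[
2\mu\omega A|\nabla\ell_\eps||\nabla h|\le\tfrac12A|\nabla\ell_\eps|^2+2\mu^2\omega^2\Lambda|\nabla h|^2 .
\]
On the other side, $\Phi''\ge(\Phi')^2$ gives
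\[
A\nabla w\cdot\nabla\zeta\le-A\nabla\ell_\eps\cdot\nabla\xi-A|\nabla\ell_\eps|^2\xi .
\]
These inequalities prove \eqref{ell}, because
\[
1+(1+2\mu\omega^2)^2+2\mu\omega^2=2(1+\mu\omega^2)(1+2\mu\omega^2)\le2\Lambda^3 .
\]
Replacing $\xi$ by $f_\eps\xi$ in \eqref{ell} and using $\nabla f_\eps=-\frac12f_\eps\nabla\ell_\eps$ gives \eqref{super}.
\end{proof}

\begin{corollary}\label{interior}
If $u\not\equiv u_*$, then $w$ and $\rho$ have positive essential lower bounds on each compact subset of $\Omega$.
\end{corollary}

\begin{proof}
Let $O\Subset\Omega$ be any connected open set meeting $\{w>0\}$ in positive measure. The coefficients in \eqref{super} are locally bounded and do not depend on $\eps$. The weak Harnack inequality \cite[Theorem 8.18]{GT}, applied along chains of balls, gives $\essinf_Of_\eps\ge c\int_Of_\eps$. The right side tends to infinity as $\eps\to0$. So $f_\eps\ge1$ a.e.\ on $O$ for some $\eps$. This bounds $w$, and hence $\rho$, from below on $O$.
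\end{proof}

\subsection{The Wiener test}

{\it Proof of Theorem \ref{thmZ}.} By Corollary \ref{interior} only boundary points need to be considered. Let $x\in\partial\Omega$.

{\it If $x$ is not critical, then $x\notin Z$.} When $\theta(x)>0$ this follows from \eqref{notZ} and \eqref{theta}. So let $\theta(x)=0$. Then $x\notin\Gamma_D$, and $\tau\ge1/2$ near $x$.

By \eqref{sub}, $\rho$ is a subsolution near $x$ of a Neumann problem with bounded boundary data. Flatten the boundary by a bi-Lipschitz map and reflect evenly. The boundary term becomes the divergence of a bounded field, and the local maximum principle \cite[Theorem 8.17]{GT} gives
\[
\esssup_{\Omega_{cr}(x)}\rho\le C(\rho^2)_{x,r}^{1/2}+o(1)\qquad(r\to0).
\]
Since $x$ is not critical and $\rho^2\le u_*\rho$, there is $b>0$ with $(\rho)_{x,r}\ge2b$ for all small $r$. Take $\eta=\min((2\rho/b-1)_+,1)$. Then
\[
\eta\le Cs,\qquad |\nabla\eta|\le C|\nabla u|,\qquad 1-\eta\le|\rho-(\rho)_{x,r}|/b .
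\]
By the Poincar\'e inequality there is $L=L(\Omega)$ such that for small $r$,
\[
\gamma(x,r)\le Cr^{2-d}\int_{\Omega_{Lr}(x)}\big(\tau^2|\nabla u|^2+s^2|\nabla h|^2\big).
\]
Now \eqref{dyadic} and Lemma \ref{lemG} show that $x\notin Z$.

{\it If $x\notin Z$, then $x$ is not critical.} Choose $\eta_n$ attaining $\gamma(x,r_n)$ up to an error $2^{-n}$. Choose smooth $\vartheta_n\ge0$ supported in $\{r_n/4<|x-y|<r_n\}$, with $|\nabla\vartheta_n|\le C/r_n$ and $\sum\vartheta_n\le1$, where equality holds in a punctured neighborhood of $x$. Put $\eta=\sum\vartheta_n\eta_n$ and $\bar\eta=1-\eta$. Near $x$ we have $\bar\eta=\sum\vartheta_n(1-\eta_n)$. Summing over the annuli gives
\begin{equation}\label{eta}
\int G_x\Big(|\nabla\eta|^2+\frac{\bar\eta^2}{|x-y|^2}+\eta^2|\nabla h|^2\Big)dy<\infty .
\end{equation}
In particular $\eta\in X$, and $(\bar\eta^2)_{x,r}\to0$ as $r\to0$.

Let $p=(\eta-f_\eps)_+\in X$ and $D_\eps=\{f_\eps<1\}$. Then $p$ and $\nabla p$ vanish a.e.\ outside $D_\eps$. By Corollary \ref{interior}, $|D_\eps|\to0$ as $\eps\to0$. Let $N=N_{x,r}$ be the function of Lemma \ref{lemN} for our coefficient $A$, and take $\xi=Np$ in \eqref{super}. Where $p>0$ we have $f_\eps=\eta-p$ and $f_\eps p\le\eta^2$. Hence
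\[
\int AN|\nabla p|^2+\int Ap\nabla(p+\bar\eta)\cdot\nabla N\le\int AN\nabla\eta\cdot\nabla p+C\int_{D_\eps}N\eta^2|\nabla h|^2 .
\]
Write $p\nabla(p+\bar\eta)=\nabla(\frac12p^2+p\bar\eta)-\bar\eta\nabla p$, and apply \eqref{Neq} to $\frac12p^2+p\bar\eta$. With the Cauchy inequality and $N\le CG_x$ we arrive at
\begin{equation}\label{pest}
\frac12(p^2)_{x,r}+\frac12\int AN|\nabla p|^2\le m_\eps+\int A\bar\eta\nabla N\cdot\nabla p,
\end{equation}
where
\[
m_\eps=C\int_{D_\eps}G_x\big(1+|\nabla\eta|^2+\eta^2|\nabla h|^2\big)\to0\quad\text{as }\eps\to0 .
\]

By \eqref{Ngrad} and \eqref{eta}, $\int\bar\eta^2|\nabla N|^2/N$ is bounded uniformly in $r$. This has two consequences. First, \eqref{pest} and the Cauchy inequality bound $\int N|\nabla p|^2$ uniformly in $r$, so $G_x^{1/2}\nabla p\in L^2(\Omega)$. Second, the fields $G_x^{-1/2}A\bar\eta\nabla N_{x,r}$ are bounded in $L^2(\Omega)$. They converge weakly to some $B$ along a sequence of radii $t_i\to0$, and neither $B$ nor the sequence depends on $\eps$. Passing to the limit in \eqref{pest}, we get
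\[
\frac12\limsup_{i\to\infty}(p^2)_{x,t_i}+c\int G_x|\nabla p|^2\le m_\eps+\int_{D_\eps}B\cdot G_x^{1/2}\nabla p .
\]
Consequently
\[
\limsup_{i\to\infty}(p^2)_{x,t_i}\le2m_\eps+C\int_{D_\eps}|B|^2 .
\]
Fix $\eps$ so small that the right side is less than $1/4$.

Suppose $x$ were critical. Since $w\le\rho$, we would have $\esssup_{\Omega_r(x)}|f_\eps-1/2|\to0$. Together with $(\bar\eta^2)_{x,r}\to0$ this gives $(p^2)_{x,r}\to1/4$, a contradiction. \endproof

\subsection{$L^\infty$ estimates}

{\it Proof of Theorem \ref{thmK}.} If $\esssup u<u_*$, then $s$ has a positive lower bound, and $K<\infty$ by \eqref{green} and \eqref{Kbdry}.

Conversely, let $K<\infty$. Then $\int|\nabla h|^2\le CK$, so $X$ contains all bounded $H^1$ functions. In the rest of the proof the constants depend only on $\Omega$, $\Gamma_D$ and an upper bound for $\Lambda$. Taking $\xi=1$ in \eqref{ell} gives
\begin{equation}\label{ellH1}
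\|\nabla\ell_\eps\|_2^2\le C\mu K .
\end{equation}
Taking $\xi=N_{x,r}$ and using \eqref{Neq} gives, for every $t>0$,
\[
(\ell_\eps)_{x,r}\le C\mu K+C\int G_x\ell_\eps\le C\mu K+Ct^2\|\ell_\eps\|_\infty+Ct^{2-d}\|\ell_\eps\|_1 .
\]
Let $r\to0$ at Lebesgue points, and choose $t$ with $Ct^2\le1/2$. Then
\begin{equation}\label{ellinf}
\|\ell_\eps\|_\infty\le C(\mu K+\|\ell_\eps\|_1).
\end{equation}

If $\Gamma_D\ne\emptyset$, then $\ell_\eps=0$ on $\Gamma_D$ by \eqref{wrho}. The Poincar\'e inequality, \eqref{ellH1} and \eqref{ellinf} give $\|\ell_\eps\|_\infty\le C(1+\mu K)$. Since
\[
\ell_\eps\ge\log\frac{k}{\rho+\eps}-1,
\]
letting $\eps\to0$ proves \eqref{gap}.

If $\Gamma_D=\emptyset$, Corollary \ref{interior} bounds $\ell_\eps$ on an interior ball, uniformly in $\eps$. By \eqref{ellH1} and the Poincar\'e inequality, $\|\ell_\eps\|_1$ stays bounded. So does $\|\ell_\eps\|_\infty$, by \eqref{ellinf}, and hence $\essinf\rho>0$. \endproof

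\section{Examples and sharpness}\label{examples}

We begin with two simple conditions that decide the Wiener test.

\begin{corollary}\label{tests}
Let $x\in\partial\Omega$.

{\rm(i)} If $\varphi_0$ is H\"older of order $\alpha>1/2$ near $x$, then $x\notin Z$. If this holds on all of $\partial\Omega$, then $K<\infty$.

{\rm(ii)} If $|x-y||\nabla h(y)|\ge c>0$ along a sequence of points $y\to x$ in $\Omega$ with $\delta(y)\ge c|x-y|$, then $x\in Z$.
\end{corollary}

\begin{proof}
Part (i) follows from Corollary \ref{corH}, \eqref{notZ} and \eqref{Kbdry}. For (ii), let $W=B_{\delta(y)/2}(y)$, and let $r$ be the smallest dyadic radius with $W\subset\Omega_r(x)$. On $W$ we have $|\nabla h|\le C/r$. So every competitor $\eta$ satisfies $|\nabla h|^2\le2\eta^2|\nabla h|^2+Cr^{-2}(1-\eta)^2$ there. The mean value inequality gives $\gamma(x,r)\ge c'r^2|\nabla h(y)|^2$, and the terms of the series do not tend to zero.
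\end{proof}

In the examples $\Omega=(-1,1)^{d-1}\times(0,2)$, $\Gamma_D$ is the top face, and $\Sigma$ is the closed bottom face. We specify $h$ and let $\varphi_0$ be its boundary values. The conclusions of Examples 1--3 hold for every nonzero multiple of $\varphi_0$, every $\sigma$ in condition 2, and every bounded $\beta\ge0$.

\medskip\noindent{\bf Example 1} (touching electrodes). Let $h=\arg(y_1+iy_d)$, so that the two halves of $\Sigma$ are held at different constant potentials. Here $|\nabla h|=(y_1^2+y_d^2)^{-1/2}$, and a conductor with constant $\sigma$ would dissipate infinite power. By Theorem \ref{thmE} the thermistor has a steady state of finite power. By Corollary \ref{tests} it is critical exactly on the contact set $\Sigma\cap\{y_1=0\}$.

\medskip\noindent{\bf Example 2} (a voltage of finite energy). Let $d=3$ and $h=y_1/(|y|+y_3)$. This harmonic function is homogeneous of degree zero and belongs to $H^1(\Omega)\cap L^\infty(\Omega)$. Corollary \ref{tests} gives $Z=\{0\}$.

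\medskip\noindent{\bf Example 3} (the exponent $1/2$). Let
\[
h=\sum_{n\ge1}10^{-n}e^{-100^ny_d}\cos(100^ny_1).
\]
Then $|h(y)-h(y')|\le\sum_n\min(2\cdot10^{-n},10^n|y-y'|)\le C|y-y'|^{1/2}$. We claim that $Z=\Sigma$. The inclusion $Z\subset\Sigma$ holds because $h$ is smooth for $y_d>0$.

In the layer $100^{-n}<y_d<2\cdot100^{-n}$ the $n$th term dominates:
\[
|\nabla h|\ge10^n\Big(e^{-2}-\frac19-\sum_{i\ge1}10^ie^{-100^i}\Big)\ge\frac{10^n}{50}.
\]
Let $x\in\Sigma$, let $r$ be small, and let $\eta$ be a competitor with $\eta\nabla h\in L^2(\Omega_r(x))$. For a compact set $T\subset\Sigma\cap B_r(x)$, the numbers
\[
100^n\int_{T\times(100^{-n},\,2\cdot100^{-n})}\eta^2
\]
are then summable. They also converge to $\int_T\eta^2$. So the trace of $\eta$ vanishes on $\Sigma\cap B_r(x)$. The scaled trace inequality for $1-\eta$ now gives $\gamma(x,r)\ge c>0$, and $x\in Z$.

The same argument shows that all functions in $X$ vanish on $\Sigma$. Thus in this example the cooling on $\Sigma$ drops out of \eqref{w2}, and the Robin condition there is replaced by $u=u_*$. This happens even though the approximate solutions of Section \ref{exist} satisfy the Robin condition on all of $\Sigma$.

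\medskip\noindent{\bf Example 4} (large voltage). Let $\sigma(u)=(u_*-u)_+^m$ with $m>1$. Replace any $\varphi_0$ with $K<\infty$ by $V\varphi_0$, $V\ge1$. For $\kappa=\kappa_0V^{-2/(m-1)}$ the numbers $\mu\omega^2$ and $\mu K$ do not depend on $V$. So in any domain with $\Gamma_D\neq\emptyset$, estimate \eqref{gap} gives
\[
u_*-u\ge cV^{-2/(m-1)},
\]
with $c$ independent of $V$, $\beta$ and ${\cal M}$.

The exponent cannot be improved. In the cube take $\beta=0$, $u_0=u_*-\kappa_0$ and $\varphi=h=Vy_1$. A solution is given by $\rho=\rho(y_d)$, where
\begin{equation}\label{ode}
\rho''=V^2\hat\sigma(\rho),\qquad\rho'(0)=0,\qquad\rho(2)=\kappa_0 .
\end{equation}
The first integral of \eqref{ode} gives
\[
2V=\sqrt{\frac{m+1}2}\int_{\rho(0)}^{\kappa_0}\frac{dt}{\sqrt{t^{m+1}-\rho(0)^{m+1}}}\le C\rho(0)^{(1-m)/2},
\]
that is, $\rho(0)\le CV^{-2/(m-1)}$.

\medskip\noindent{\bf Example 5} (a H\"older conductivity). Theorems \ref{thmZ} and \ref{thmK} fail if Lipschitz continuity of $\sigma$ is weakened to H\"older continuity of any order $a<1$, even when $\int_0^{u_*}dt/\sigma=\infty$. Let
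\[
\hat\sigma(t)=t^a\sin^2(\log t)+t^2 .
\]
Near $t_n=e^{-n\pi}$ we have $\hat\sigma\le Ct_n^2$ on an interval of length $t_n^{2-a/2}$. So $1/\hat\sigma$ is not integrable at $0$. On the other hand $H(t):=\int_0^t\hat\sigma\ge ct^{1+a}$, so $H^{-1/2}$ is integrable at $0$. For large $V$, the solution of $\rho'=V\sqrt{2H(\rho)}$ with $\rho(2)=\kappa_0$ therefore reaches zero at a positive height. Continued by zero, it solves \eqref{ode}. Hence $u=u_*$ on an open subset of $\Omega$, although the voltage $Vy_1$ has $Z=\emptyset$ and $K<\infty$.

\end{document}
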